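# A Short Proof of the $\mathcal L_1$Quad Performance Bounds, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem on the $\mathcal L_1$Quad controller of Wu et al. confines the tracking error of an uncertain quadrotor to a tube and bounds it ultimately. We give a short, self-contained proof in the original setting: scalar gains, a first-order filter, exact measurements, bounded reference signals, and uncertainties that are bounded, with bounded derivatives, on the tube. The proof combines one dissipation inequality with one first-order equation for the uncompensated uncertainty. The printed theorem needs three corrections, each of which we justify by a counterexample. Two constants lack factors that arise on integration, and a condition that confines the attitude error is missing. With such a condition, we obtain a bound smaller than the one the original argument supports. We also recover the printed constants when the nominal decay rate is large enough.

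## I. INTRODUCTION

A quadrotor that flies near obstacles needs an error bound that holds throughout the flight, even when the forces and moments on it are imperfectly known. Lee, Leok and McClamroch [2] proved exponential tracking for the nominal dynamics on SE(3), and later treated bounded disturbances with a robust control term [3].

The $\mathcal L_1$ architecture [4] instead estimates the uncertainty and cancels a filtered version of the estimate. It has been combined with geometric attitude control [5] and with contraction-based control [6]. Wu et al. [1] applied its piecewise-constant version to the full dynamics on SE(3). Their Theorem 1 gives a uniform bound and an ultimate bound on the tracking error.

The only proof of that theorem known to us is the one in [1], which rests on five propositions. It introduces an ideal filtered uncertainty and splits the matched error in two. One part is bounded through an auxiliary system and a lemma of [6]. The other is bounded through a componentwise mean value argument and a further analysis of the filter.

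In this paper, we estimate directly the residual $w=\sigma_m+u_{ad}$, which is the part of the matched uncertainty that the vehicle feels. Three observations suffice.

1. Completing squares shows that $\sqrt{V/\underline\gamma}$ bounds the sensitivity of the Lyapunov function $V$ to any force or moment. No separate input gains are needed.
2. The estimator averages the preceding sampling interval against a kernel of norm at most $1/T_s$. Its error follows from the triangle inequality.
3. The residual solves a stable first-order equation. Starting that equation at time $T_s$ removes the need for the splitting and the auxiliary system.

Our contributions are of two kinds. i) We prove the uniform and ultimate bounds from these observations, using only variation of constants and Grönwall's inequality. ii) We correct the statement. Theorem 1 of [1] is false as printed, so we do not prove it verbatim. Corollary 1 proves it, under an attitude condition, with the constants that the argument in [1] produces, and says when the printed constants are valid. For the initial attitudes admitted in [1], and with the bounds on the data held fixed, the attitude condition holds whenever the filter and the sampling are fast enough.

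Several ingredients are borrowed. The Lyapunov function, the attitude energy and the nominal computation come from [2], with the matrices as modified in [1]. The one-step formula for the prediction error is standard [4, Section 3.3], [1], and estimation errors of order $T_s$ appear in [1], [7], [8]. A first-order error equation is the usual tool for disturbance observers [9], and the relation of $\mathcal L_1$ controllers to linear compensators is discussed in [10], [11]. First-exit arguments are used in both [1] and [6].

Sections II–IV describe the closed loop. Section V states the bounds, Section VI gives the counterexamples, and Section VII discusses limitations. Proofs are in the appendices.

Norms are Euclidean or induced Euclidean. We write $a^\wedge b=a\times b$, and $\vee$ is the inverse of $\wedge$. The smallest and largest eigenvalues are $\lambda_m$ and $\lambda_M$.

## II. QUADROTOR DYNAMICS AND GEOMETRIC CONTROLLER

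Let $x=(p,v,R,\Omega)$ collect position, velocity, attitude and body angular velocity. With an additional force $\delta_F$ and moment $\delta_M$, the dynamics are

$$
\begin{aligned}
\dot p&=v, & m\dot v&=mge_3-f_bRe_3+\delta_F,\\
\dot R&=R\Omega^\wedge, & J\dot\Omega&=M_b-\Omega\times J\Omega+\delta_M .
\end{aligned}\tag{1}
$$

For a desired state $x_d=(p_d,\dot p_d,R_d,\Omega_d)$, the errors are

$$
e_p=p-p_d,\quad e_v=v-\dot p_d,\quad e_R=\tfrac12(R_d^\top R-R^\top R_d)^\vee,\quad e_\Omega=\Omega-R^\top R_d\Omega_d .
$$

Put $d=\|(e_p,e_v,e_R,e_\Omega)\|$ and $\Psi=\frac12\operatorname{tr}(I-R_d^\top R)$. The baseline input $u_b=(f_b,M_b)$ is

$$
f_b=-F_d\cdot Re_3,\qquad F_d=-K_pe_p-K_ve_v-mge_3+m\ddot p_d,\tag{2}
$$

$$
M_b=-K_Re_R-K_\Omega e_\Omega+\Omega\times J\Omega-J(\Omega^\wedge R^\top R_d\Omega_d-R^\top R_d\dot\Omega_d).\tag{3}
$$

The following assumption records the conventions under which the analysis of [1] operates.

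**Assumption 1.** Along the closed-loop solution under study, $F_d\ne0$, $R_de_3=-F_d/\|F_d\|$ and $\dot R_d=R_d\Omega_d^\wedge$, with $\Omega_d$ continuous and piecewise $C^1$. The signals $\dot p_d,\Omega_d,\dot\Omega_d$ are bounded, and $\|m\ddot p_d-mge_3\|<H$.

Fix $\psi_1$ with $\Psi(0)<\psi_1<1$, and put $\alpha=\sqrt{\psi_1(2-\psi_1)}$. For positive scalars $K_p,K_v,K_R,K_\Omega,c_1,c_2$, define

$$
M_{11},M_{12}=\frac12\begin{bmatrix}K_p&\mp c_1\\ \mp c_1&m\end{bmatrix},\quad
M_{21}=\frac12\begin{bmatrix}K_R&-c_2\\-c_2&\lambda_m(J)\end{bmatrix},\quad
M_{22}=\frac12\begin{bmatrix}\frac{2K_R}{2-\psi_1}&c_2\\c_2&\lambda_M(J)\end{bmatrix},
$$

$$
W_1=\begin{bmatrix}\frac{c_1K_p}{m}(1-\alpha)&-\frac{c_1K_v}{2m}(1+\alpha)-\frac{K_p\alpha}2\\ -\frac{c_1K_v}{2m}(1+\alpha)-\frac{K_p\alpha}2&K_v(1-\alpha)-c_1\end{bmatrix},
$$

$$
W_{12}=\begin{bmatrix}\frac{c_1H}m&0\\H&0\end{bmatrix},\qquad
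W_2=\begin{bmatrix}\frac{c_2K_R}{\lambda_M(J)}&-\frac{c_2K_\Omega}{2\lambda_m(J)}\\-\frac{c_2K_\Omega}{2\lambda_m(J)}&K_\Omega-c_2\end{bmatrix}.
$$

Throughout, the gains satisfy the conditions of [1, Proposition 1]:

$$
M_{ij}\succ0\quad(i,j=1,2),\qquad W=\begin{bmatrix}W_1&-W_{12}/2\\-W_{12}^\top/2&W_2\end{bmatrix}\succ0.\tag{4}
$$

Let $\underline\gamma=\min_i\lambda_m(M_{i1})$, $\overline\gamma=\max_i\lambda_M(M_{i2})$ and $0<\beta\le\lambda_m(W)/\overline\gamma$. The Lyapunov function is $V=V_1+V_2$, where

$$
\begin{aligned}
V_1&=\tfrac12K_p\|e_p\|^2+\tfrac12m\|e_v\|^2+c_1e_p\cdot e_v,\\
V_2&=E+c_2e_R\cdot e_\Omega,\qquad E=\tfrac12e_\Omega\cdot Je_\Omega+K_R\Psi .
\end{aligned}
$$

We write $V_0=V(0)$.

**Proposition 1.** Let Assumption 1 and (4) hold, and put $\delta=(\delta_F,\delta_M)$. Whenever $\Psi\le\psi_1$,

$$
\underline\gamma d^2\le V,\qquad \underline\gamma\|e_R\|^2\le V_2\le V,\tag{5}
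$$

$$
\dot V\le-\beta V+\sqrt{V/\underline\gamma}\,\|\delta\|,\tag{6}
$$

$$
\dot V_2\le-\beta V_2+\sqrt{V/\underline\gamma}\,\|\delta_M\|,\qquad \dot E\le\sqrt{V/\underline\gamma}\,\|\delta_M\|.\tag{7}
$$

The proof is in Appendix I.

## III. UNCERTAINTY CHARACTERIZATION

The uncertainty $\sigma(t,x)=(\sigma_m,\sigma_{um})$ has a matched part in $\mathbb R^4$ and an unmatched part in $\mathbb R^2$. With an adaptive input $u_{ad}\in\mathbb R^4$, the partial state $z=(v,\Omega)$ obeys

$$
\dot z=f(z)+B(R)(u_b+u_{ad})+\bar B(R)\sigma,\tag{8}
$$

where $\bar B=[B\ \ B^\perp]$ and

$$
f=\begin{bmatrix}ge_3\\-J^{-1}(\Omega\times J\Omega)\end{bmatrix},\quad
B=\begin{bmatrix}-Re_3/m&0\\0&J^{-1}\end{bmatrix},\quad
B^\perp=\frac1m\begin{bmatrix}Re_1&Re_2\\0&0\end{bmatrix}.
$$

Define the residual $w=(w_f,w_M)=\sigma_m+u_{ad}$. Then (8) is (1) with $\delta_F=-w_fRe_3+[Re_1\ Re_2]\sigma_{um}$ and $\delta_M=w_M$. In particular,

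$$
\|\delta\|\le\|w\|+\|\sigma_{um}\|,\qquad\|\delta_M\|\le\|w\|.\tag{9}
$$

Fix $\rho>0$. Let $\mathcal O(x_d(t),\rho)$ be the set of states with $d\le\rho$ at time $t$. The tube is the union of these sets.

**Assumption 2.** For $t\ge0$ and $x$ in the tube, $\sigma$ is continuous, and differentiable except possibly at isolated instants. The norms of $\sigma,\sigma_m,\sigma_{um}$ are at most $\Delta_\sigma,\Delta_{\sigma_m},\Delta_{\sigma_{um}}$. The partial derivatives of $\sigma$ in $t$ and $x$ are bounded by $L_{\sigma_t},L_{\sigma_x}$, and those of $\sigma_m$ by $L_{\sigma_{m_t}},L_{\sigma_{m_x}}$.

This is Assumption 1 of [1]. We may take $\Delta_{\sigma_m}\le\Delta_\sigma$.

## IV. $\mathcal L_1$ ADAPTIVE AUGMENTATION

Choose a diagonal Hurwitz matrix $A_s$, a sampling time $T_s>0$ and a bandwidth $\omega>0$. With $\tilde z=\hat z-z$, the predictor is

$$
\dot{\hat z}=f(z)+B(R)(u_b+u_{ad})+h+A_s\tilde z,\qquad\tilde z(0)=0.\tag{10}
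$$

Let $\Phi=\int_0^{T_s}e^{A_sr}\,dr$ and $\bar B_i=\bar B(R(iT_s))$. On $[iT_s,(i+1)T_s)$, the adaptation law is

$$
h=h_i=-\Phi^{-1}e^{A_sT_s}\tilde z(iT_s),\qquad\hat\sigma=(\hat\sigma_m,\hat\sigma_{um})=\bar B_i^{-1}h_i.\tag{11}
$$

The filter $\omega/(s+\omega)$ produces the input:

$$
\dot u_{ad}=-\omega(u_{ad}+\hat\sigma_m),\qquad u_{ad}(0)=0.\tag{12}
$$

## V. PERFORMANCE ANALYSIS

We first fix the constants. Up to a signed permutation of columns, $\bar B=\operatorname{diag}(R/m,J^{-1})$. Hence $\|B\|,\|\bar B\|,\|\bar B^{-1}\|$ have bounds $\Delta_B,\Delta_{\bar B},\Delta_{\bar B^{-1}}$.

When $d\le\rho$, Assumption 1 bounds $v$, $\Omega$ and $F_d$. There are therefore bounds $\Delta_{u_b}$ on $u_b$, $L_B$ on $\frac{d}{dt}\bar B$, and $\Delta_f$ on the drift $(v,\,ge_3,\,R\Omega^\wedge,\,-J^{-1}(\Omega\times J\Omega))$ of the full state, viewed in $\mathbb R^{18}$. Set

$$
\begin{aligned}
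\Delta_{\hat\sigma}&=\Delta_{\bar B^{-1}}\Delta_{\bar B}\Delta_\sigma, &
\phi_1&=\Delta_f+\Delta_{\bar B}\Delta_\sigma+\Delta_B(\Delta_{u_b}+\Delta_{\hat\sigma}),\\
L&=L_{\sigma_t}+L_{\sigma_x}\phi_1, & L_m&=L_{\sigma_{m_t}}+L_{\sigma_{m_x}}\phi_1,
\end{aligned}
$$

$$
\kappa=\Delta_{\bar B^{-1}}\big[2\Delta_{\bar B}L+(L_B+\|A_s\|\Delta_{\bar B})\Delta_\sigma\big],
$$

$$
\zeta=\Delta_{\sigma_m}\min\Big\{\frac1\beta,\;T_s+\frac1\omega\Big\}+\frac1\beta\Big(\frac{L_m}\omega+\kappa T_s\Big).\tag{13}
$$

**Proposition 2.** Let Assumptions 1 and 2 hold, and suppose that $d\le\rho$ on $[0,\tau]$. Then, for $t\in[0,\tau]$,

$$
\|w(t)\|\le\Delta_{\sigma_m}e^{-\omega\max\{t-T_s,0\}}+\frac{L_m}\omega+\kappa T_s,\tag{14}
$$

and consequently

$$
\int_0^te^{-\beta(t-r)}\|w(r)\|\,dr\le\zeta.\tag{15}
$$

The design condition is

$$
V_0+\rho\zeta+\rho\Delta_{\sigma_{um}}/\beta<\underline\gamma\rho^2.\tag{16}
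$$

With $D=K_R\psi_1-E(0)$, the attitude condition is

$$
\rho\le\alpha,\qquad\text{or}\qquad D>0\ \text{ and }\ \rho\zeta\,(D+V_0)<\underline\gamma\alpha^2D.\tag{17}
$$

**Theorem 1.** Let Assumptions 1 and 2 and conditions (4) and (16) hold, and define

$$
\mu(t_1)=\sqrt{\frac{e^{-\beta t_1}V_0+\rho\zeta+\rho\Delta_{\sigma_{um}}/\beta}{\underline\gamma}}<\rho\qquad(t_1\ge0).
$$

(i) On every interval $[0,\tau]$ on which $\Psi\le\psi_1$, we have $d(t)\le\mu(t)$.

(ii) If (17) also holds, then $\Psi<\psi_1$ at all times. Hence

$$
x(t)\in\mathcal O(x_d(t),\mu(t_1))\subset\mathcal O(x_d(t),\rho)\qquad\text{for all }t\ge t_1\ge0 .
$$

To compare with [1], suppose that $\omega\ne\beta$. The constants of that paper are

$$
\zeta_1=\frac{\Delta_{\sigma_m}}{|\beta-\omega|}+\frac{L_m}{\beta\omega},\qquad\zeta_4=\sqrt6\,\kappa+\omega\Delta_\sigma,\qquad c_4=\max\{c_1/m,1\}.
$$

It divides by $\zeta_4$, so we take $\zeta_4>0$. It also uses a constant $c_3$ such that $c_3\rho$ bounds the vector $\big(-Re_3\cdot(e_v+\frac{c_1}me_p),\ e_\Omega+c_2J^{-1}e_R\big)$ whenever $d\le\rho$. Taking $\|e_\Omega\|=\rho$ shows that $c_3\ge1$.

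**Corollary 1.** Let Assumptions 1 and 2 and condition (4) hold. Suppose that (17) holds, or merely that $\Psi\le\psi_1$ at all times. Let $a\ge\rho/\beta$ and $b\ge1/\beta$ satisfy

$$
V_0+c_3\rho\zeta_1+a\zeta_4T_s+b\rho\Delta_{\sigma_{um}}\le\underline\gamma\rho^2.\tag{18}
$$

Then, for all $t\ge t_1\ge0$,

$$
d(t)\le\sqrt{\frac{e^{-\beta t_1}V_0+c_3\rho\zeta_1+a\zeta_4T_s+b\rho\Delta_{\sigma_{um}}}{\underline\gamma}}\le\rho.\tag{19}
$$

Proposition 2, Theorem 1 and Corollary 1 are proved in Appendices II, III and IV.

**Remark 1.** The printed theorem takes $\rho=d(0)\sqrt{\overline\gamma/\underline\gamma}+\epsilon$ with $\epsilon>0$, and $(a,b)=(1,c_4)$. For these values, (18) is equivalent to [1, (31a)–(31b)] and implies Assumption 2 of [1], while (19) is the printed conclusion.

The proof in [1] supports $(a,b)=(c_3\rho/\beta,\,c_4/\beta)$ instead. Its bound on the term $\Phi_4$ absorbs $c_3\rho/\beta$ into $\zeta_4$, and its bound on $\Phi_5$ omits the integral of $e^{-\beta(t-r)}$. It also uses $\Psi\le\psi_1$ along the perturbed trajectory without verifying it. Corollary 1 covers this corrected pair for every $\beta$. It covers the printed pair when $\beta\ge\max\{\rho,1/c_4\}$.

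**Remark 2.** The initial condition [1, (7)], namely $\|e_\Omega(0)\|^2<2K_R(\psi_1-\Psi(0))/\lambda_M(J)$, implies $D>0$. Suppose also that $V_0+\rho\Delta_{\sigma_{um}}/\beta<\underline\gamma\rho^2$. With the bounds in Assumptions 1 and 2 held fixed, $\zeta=O(1/\omega+T_s)$. Thus (16) and (17) hold for all large $\omega$ and all small $T_s$, with no upper limit on $\rho$. Unlike (18), they do not restrict the product $\omega T_s$.

## VI. COUNTEREXAMPLES

In each example below, (18) holds but $d$ eventually exceeds $\rho$. All three use

$$
m=K_p=1,\quad J=I,\quad K_v=\tfrac1{10},\quad c_1=\tfrac1{20},\quad c_2=N,\quad K_\Omega=2N,\quad K_R=2N^2,\quad H=g+1 .
$$

Fix $\psi_1$ so small that $W_1\succ0$. For $N\ge1$, the bound $\lambda_m\ge\det/\operatorname{tr}$ for positive definite $2\times2$ matrices gives $\lambda_m(W_2)\ge N/3$ and $\underline\gamma\ge1/6$. We can therefore fix $N$ so that (4) holds. Then $c_4=1$, and $c_3$ depends only on $N$.

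The initial errors are zero, so $V_0=0$ and every $\rho>0$ is admissible in [1]. In each example $R_d\equiv I$ and $\sigma$ depends only on time. Since $\bar B$ is orthogonal, we may take $L_B=\rho$ and $\kappa=2L_{\sigma_t}+(\rho+\|A_s\|)\Delta_\sigma$. The estimator is evaluated by formula (22) of Appendix II.

### A. The unmatched term

Let $\sigma_m=0$ and $\sigma_{um}=(\Delta\cos t,0)$. Let $y$ solve $\ddot y+\dot y/10+y=\Delta\cos t$ from rest, and choose $p_d=(\Delta(1-\cos t)-y)e_1$. Substitution shows that

$$
e_p=ye_1,\qquad R=I,\qquad F_d=-ge_3,\qquad u_{ad}=0
$$

solve the closed loop. Since $y$ approaches $10\Delta\sin t$, we have $d\to10\Delta$.

Take $\rho=7\Delta$, with $\Delta$ so small that $\rho\le\alpha$ and $\|\ddot p_d\|<1$. Here $\zeta_1=0$ and $\rho\Delta=7\Delta^2<49\Delta^2/6\le\underline\gamma\rho^2$. For $b=c_4$ and any fixed $a$ and $A_s$, (18) holds once $T_s$ is small. Thus $b=c_4$ fails, even under (17).

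### B. The sampling term

Let $p_d=0$, $A_s=-I/T_s$, $\sigma_m=(-60,0,0,0)$ and $\sigma_{um}=0$. Then $R=I$ and $e_p=ye_3$, where $\ddot y+\dot y/10+y=-w_f$. From time $T_s$ on, $\hat\sigma=\sigma/e$. Hence $-w_f$ stays in $[0,60]$ and tends to $60(1-1/e)>37$, and $y$ has the same limit. The quantity $y+\dot y/10$ has a bound independent of $g,N,\omega,T_s$. We take the parameter $g$ above that bound, so that $F_d$ never vanishes.

Let $\rho=30$ and $a=1$. As first $T_s\to0$ and then $\omega\to\infty$, the left side of (18) tends to $60\sqrt6<150\le\underline\gamma\rho^2$. Thus $a=1$ fails, even with $\Psi\equiv0$ and no unmatched uncertainty.

### C. The attitude condition

Let $p_d=0$, $A_s=-I/T_s$ and $\sigma_{um}=0$, and fix $\omega\neq\beta$. Prescribe free fall, $p=\frac12gt^2e_3$, with $R=\exp(\theta(t)e_1^\wedge)$. Here $\theta$ is smooth, $\theta(0)=\dot\theta(0)=0$, and $\theta=\pi/2$ for $t\ge1$. This motion solves (1)–(3) when

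$$
w_f=-g\big(1+\tfrac t{10}+\tfrac{t^2}2\big)\cos\theta,\qquad w_M=(\ddot\theta+K_\Omega\dot\theta+K_R\sin\theta)e_1 .
$$

This residual is smooth, and constant for $t\ge1$. Realize it by defining $\sigma_m=w-u_{ad}$ on successive sampling intervals. This is possible because $u_{ad}$ on each interval depends only on earlier intervals.

Let $S=\sup\|w\|$. By (22), $\|\hat\sigma\|$ and $\|u_{ad}\|$ are at most $1/e$ times the supremum of $\|\sigma\|$ over earlier intervals. Induction gives $\|\sigma\|\le2S$. By (12), $\|\dot\sigma\|\le\sup\|\dot w\|+2\omega S$ between sampling instants.

These bounds do not depend on $\rho$ or $T_s$. With $a=c_3\rho/\beta$, the left side of (18) is therefore $O(\rho+\rho^2T_s)$ for $\rho\ge1\ge T_s$. So (18) holds for small $T_s$ and large $\rho$, yet $d\to\infty$. Correcting the constants does not remove the need for an attitude condition.

## VII. CONCLUSION

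The corrected uniform and ultimate bounds for $\mathcal L_1$Quad follow from a dissipation inequality and a first-order equation for the residual.

The analysis shares the limitations of [1]. It treats scalar gains, a first-order filter and exact measurements, and the unmatched uncertainty is bounded rather than compensated. It also regards $\Omega_d$ and $\dot\Omega_d$ as exactly known, with given bounds. Since $R_d$ is computed from the state, those bounds may in practice depend on $\omega$ and on the uncertainty. Deriving them from the position reference alone is left open here.

## APPENDIX I. PROOF OF PROPOSITION 1

Let $\theta$ be the rotation angle of $R_d^\top R$. Then $\Psi=1-\cos\theta$ and $\|e_R\|=\sin\theta$, so $\|e_R\|^2=\Psi(2-\Psi)$. For $\Psi\le\psi_1$, it follows that

$$
\theta<\pi/2,\qquad\|e_R\|\le\alpha,\qquad\tfrac12\|e_R\|^2\le\Psi\le\frac{\|e_R\|^2}{2-\psi_1}.
$$

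With $\xi_1=(\|e_p\|,\|e_v\|)$ and $\xi_2=(\|e_R\|,\|e_\Omega\|)$, we obtain

$$
\underline\gamma\|\xi_i\|^2\le\xi_i^\top M_{i1}\xi_i\le V_i\le\xi_i^\top M_{i2}\xi_i\le\overline\gamma\|\xi_i\|^2,\tag{20}
$$

which proves (5).

The identity $\frac d{dt}(R_d^\top R)=R_d^\top R\,e_\Omega^\wedge$ gives $\dot\Psi=e_R\cdot e_\Omega$ and $\dot e_R^\wedge=\frac12(R_d^\top R\,e_\Omega^\wedge+e_\Omega^\wedge R^\top R_d)$. Since $\wedge$ preserves norms, $\|\dot e_R\|\le\|e_\Omega\|$. Substituting (2) and (3) into (1) gives

$$
m\dot e_v=-K_pe_p-K_ve_v-X+\delta_F,\qquad J\dot e_\Omega=-K_Re_R-K_\Omega e_\Omega+\delta_M,
$$

where $X=F_d-(F_d\cdot Re_3)Re_3$ is the component of $F_d$ normal to $Re_3$. The vector $F_d$ is parallel to $R_de_3$, which makes an angle of at most $\theta$ with $Re_3$. Therefore

$$
\|X\|\le\|F_d\|\,\|e_R\|\le\alpha(K_p\|e_p\|+K_v\|e_v\|)+H\|e_R\|.
$$

Put $s_1=e_v+\frac{c_1}me_p$ and $s_2=e_\Omega+c_2J^{-1}e_R$. Differentiation and the Cauchy–Schwarz inequality give

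$$
\begin{aligned}
\dot V_1&=-\tfrac{c_1K_p}m\|e_p\|^2-(K_v-c_1)\|e_v\|^2-\tfrac{c_1K_v}me_p\cdot e_v+s_1\cdot(\delta_F-X)\\
&\le-\xi_1^\top W_1\xi_1+\xi_1^\top W_{12}\xi_2+s_1\cdot\delta_F,\\[2pt]
\dot V_2&=-K_\Omega\|e_\Omega\|^2+c_2\dot e_R\cdot e_\Omega-c_2e_R\cdot J^{-1}(K_Re_R+K_\Omega e_\Omega)+s_2\cdot\delta_M\\
&\le-\xi_2^\top W_2\xi_2+s_2\cdot\delta_M .
\end{aligned}
$$

Both $W$ and its block $W_2$ dominate $\beta\overline\gamma I$. With $s=(s_1,s_2)$, (20) thus yields

$$
\dot V\le-\beta V+s\cdot\delta,\qquad\dot V_2\le-\beta V_2+s_2\cdot\delta_M.\tag{21}
$$

To bound $s$, complete the squares:

$$
2V=m\|s_1\|^2+s_2\cdot Js_2+\Big(K_p-\frac{c_1^2}m\Big)\|e_p\|^2+\big(2K_R\Psi-c_2^2\,e_R\cdot J^{-1}e_R\big).
$$

The last two terms are nonnegative, because $\det M_{11}>0$, $\det M_{21}>0$ and $2\Psi\ge\|e_R\|^2$. Also, $m/2$ and $\lambda_m(J)/2$ are diagonal entries of $M_{11}$ and $M_{21}$, so both are at least $\underline\gamma$. Hence $\underline\gamma\|s\|^2\le V$, and (21) gives (6) and the first part of (7).

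The second part follows from $\dot E=-K_\Omega\|e_\Omega\|^2+e_\Omega\cdot\delta_M$ and (5). ∎

## APPENDIX II. PROOF OF PROPOSITION 2

Write $\sigma(t)=\sigma(t,x(t))$. Subtracting (8) from (10) gives $\dot{\tilde z}=A_s\tilde z+h-\bar B\sigma$. By (11), over each sampling interval the contribution of $h$ cancels that of the initial value of $\tilde z$. So $h_0=0$, and for $i\ge1$,

$$
h_i=\int_0^{T_s}G(r)\,(\bar B\sigma)(iT_s-r)\,dr,\qquad G(r)=\Phi^{-1}e^{A_s(T_s+r)}.\tag{22}
$$

These matrices are diagonal and $\Phi\succeq T_se^{A_sT_s}$, so

$$
\|G(r)\|\le1/T_s,\qquad\int_0^{T_s}G(r)\,dr=e^{A_sT_s}.
$$

It follows that $\|\hat\sigma\|\le\Delta_{\hat\sigma}$ on $[0,\tau]$, and then $\|u_{ad}\|\le\Delta_{\hat\sigma}$ by (12). Hence $\|\dot x\|\le\phi_1$, and $\sigma(t)$ and $\sigma_m(t)$ are Lipschitz with constants $L$ and $L_m$.

For $t\in[iT_s,(i+1)T_s)$ with $i\ge1$ and $t\le\tau$,

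$$
\bar B_i(\hat\sigma(t)-\sigma(t))=\int_0^{T_s}G(r)\big[(\bar B\sigma)(iT_s-r)-\bar B_i\sigma(t)\big]dr+(e^{A_sT_s}-I)\bar B_i\sigma(t).
$$

The bracket has norm at most $(L_B\Delta_\sigma+2\Delta_{\bar B}L)T_s$, and $\|e^{A_sT_s}-I\|\le\|A_s\|T_s$. Thus $\|\hat\sigma-\sigma\|\le\kappa T_s$ on $[T_s,\tau]$.

Up to time $T_s$ we have $u_{ad}=0$, so $\|w\|\le\Delta_{\sigma_m}$. Afterwards, (12) reads

$$
\dot w=-\omega w+\dot\sigma_m+\omega(\sigma_m-\hat\sigma_m),
$$

and the forcing has norm at most $L_m+\omega\kappa T_s$. Variation of constants from time $T_s$ gives (14).

Finally, the functions $e^{-\beta r}$ and $e^{-\omega\max\{r-T_s,0\}}$ are at most $1$ on $[0,\infty)$, and their integrals are $1/\beta$ and $T_s+1/\omega$. Their convolution is at most the smaller of the two integrals, which gives (15). ∎

## APPENDIX III. PROOF OF THEOREM 1

(i) Suppose that $V\le\underline\gamma\rho^2$ on $[0,t]\subset[0,\tau]$. Then $d\le\rho$ there by (5), so Proposition 2 applies. By (6) and (9),

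$$
\dot V\le-\beta V+\rho(\|w\|+\Delta_{\sigma_{um}}).
$$

Grönwall's inequality, (15) and (16) give

$$
V(t)\le e^{-\beta t}V_0+\rho\zeta+\rho\Delta_{\sigma_{um}}/\beta=\underline\gamma\mu(t)^2<\underline\gamma\rho^2.\tag{23}
$$

Since $V$ is continuous and $V_0<\underline\gamma\rho^2$, there can be no first time in $[0,\tau]$ at which $V=\underline\gamma\rho^2$. So (23) holds on all of $[0,\tau]$, and (5) gives $d(t)\le\mu(t)$.

(ii) Suppose that $\Psi$ first reaches $\psi_1$ at time $\tau$. Part (i) applies on $[0,\tau]$, so $\alpha=\|e_R(\tau)\|\le d(\tau)<\rho$. This excludes the first alternative in (17).

Under the second alternative, $D>0$. Since $E(\tau)\ge K_R\psi_1$, (7), (9) and (15) give

$$
D\le E(\tau)-E(0)\le\rho\int_0^\tau\|w\|\,dr\le e^{\beta\tau}\rho\zeta .
$$

The same estimates, together with (5), then give

$$
\underline\gamma\alpha^2\le V_2(\tau)\le e^{-\beta\tau}V_0+\rho\zeta\le\rho\zeta\Big(\frac{V_0}D+1\Big),
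$$

contrary to (17). Hence $\Psi<\psi_1$ at all times. The inclusions follow from (i), because $\mu$ is nonincreasing. ∎

## APPENDIX IV. PROOF OF COROLLARY 1

We have

$$
\min\Big\{\frac1\beta,\;T_s+\frac1\omega\Big\}\le\frac1{|\beta-\omega|}+\frac{\omega T_s}\beta .
$$

To see this, use the first entry of the minimum if $\omega<\beta$, and the second if $\omega>\beta$. Also, $\zeta_4>0$ forces $\kappa>0$. Therefore

$$
\zeta\le\zeta_1+\frac{(\kappa+\omega\Delta_\sigma)T_s}\beta<\zeta_1+\frac{\zeta_4T_s}\beta .
$$

Since $c_3\ge1$, $a\ge\rho/\beta$ and $b\ge1/\beta$, condition (18) implies (16), and $\mu(t_1)$ is smaller than the square root in (19). Theorem 1 now gives the result. ∎
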